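# Sharp Wasserstein Rates for Critically Damped Langevin Diffusions without Regularity of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Strasman et al. (2025) proved that the Euler–Maruyama sampler of a Critically-damped Langevin Diffusion (CLD) has $\mathcal W_2$ discretization error $O(\sqrt h)$ for every level $\varepsilon\ge0$ of noise on the position. Their result needs convexity and regularity assumptions on the data. We determine what remains of this rate when only a sub-Gaussian tail bound is kept.

We consider exact scores and initialization, a uniform grid with small step $h$, a horizon $1\le T\le h^{-1/8}$, and $\varepsilon\in[0,1]$. For fixed dimension and tail bound, the worst-case error has exact order
$$\sqrt h+\varepsilon\sqrt{h\log(1/h)} .$$
For fixed $\varepsilon$, the rate $\sqrt h$ therefore extends to all sub-Gaussian data if and only if $\varepsilon=0$. In $\mathcal W_p$ with $1\le p<\infty$ and $p\neq2$, the exact order is $h^{1/p}+\varepsilon\sqrt h$. A single Cantor measure attains all these orders, even if the output is projected onto its support.

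## 1 Introduction

Score-based Generative Models (SGMs) sample by discretizing the time reversal of a noising process. Their targets may be multimodal or singular. Wasserstein distances remain meaningful for such targets, but the usual coupling proofs do not apply to them.

**Critically-damped Langevin Diffusion.** CLD (Dockhorn et al., 2022) attaches a velocity to the data and injects noise into the velocity only. It has been analyzed in Kullback–Leibler and Rényi divergence (S. Chen et al., 2023; Conforti et al., 2025; Liu et al., 2026). Strasman et al. (2025) added noise of size $\varepsilon$ to the position and proved a $\mathcal W_2$ discretization bound of order $\sqrt h$ for all $\varepsilon\ge0$. Their assumptions H1–H2 ask for a log-Lipschitz perturbation of a strongly log-concave density, a one-sided Lipschitz score and finite Fisher information. They describe the choice of $\varepsilon$ as a trade-off, and they note that earlier guarantees show no computational benefit from kinetic dynamics.

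**Rates for first-order SGMs.** Under conditions related to log-concavity, the $\mathcal W_2$ error is of first order in the step, with constants that depend on those conditions (Arsenyan et al., 2025; Koike, 2026). For general bounded data, coupling arguments use early stopping and pay a factor exponential in the inverse stopping time (De Bortoli, 2022; Beyler and Bach, 2025; Hiro, 2026).

On graded grids with $N$ steps, the total variation distance to a smoothed target is $O(1/N)$ up to logarithms (Li and Yan, 2025; Aghapour and Bayraktar, 2026). For bounded data and clipped outputs, this gives $N^{-1/2}$ in $\mathcal W_2$ up to logarithms, with a better dependence on the dimension than ours. These results do not cover CLD and do not determine the logarithms.

**Contributions.** The following statements concern the Euler–Maruyama scheme of Strasman et al., with exact scores and initialization, under the grid condition A2 of Section 3.3.

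- We bound the $\mathcal W_p$ error for all sub-Gaussian data and all $\varepsilon\in[0,1]$, without early stopping (Theorem 3.1). The constant is polynomial in the dimension and the tail parameter. For $\varepsilon=0$ the rates are $\sqrt h$ in $\mathcal W_2$ and $h$ in $\mathcal W_1$.
- We construct one Cantor measure that attains the bound for all $p$, $h$ and $\varepsilon$ (Theorem 3.2). For $\varepsilon>0$ it forces the factor $\sqrt{\log(1/h)}$ in $\mathcal W_2$.
- We show that the Variance-Preserving (VP) Euler sampler has the rates of $\varepsilon=1$ (Corollary 3.4). On uniform grids, classical CLD is thus strictly better in the worst case exactly when $p\le2$.

To our knowledge, the exact order in $\mathcal W_2$ was not known even for VP.

Three ideas are borrowed. The reduction of an augmented Gaussian model to one linear statistic appears in T. Chen et al. (2025) and, for the continuous dynamics, in Knochenhauer (2026). The view of the posterior as a measure-valued martingale comes from stochastic localization (Eldan, 2013; Benton et al., 2024). Weak error expansions go back to Talay and Tubaro (1990), and Hurault et al. (2026) apply them to SGMs with regular scores. We add an expansion that is uniform over data and scales, a coupling across scales, and a sign for the leading term.

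## 2 Notation and Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$, $\mu(f)=\int f\,d\mu$, and $\mathcal L(Z)$ for the law of $Z$. Vectors in $\mathbb R^2$ and $2\times2$ matrices act on $\mathbb R^{2d}$ through their Kronecker product with $I_d$. A dot denotes a time derivative.

The parameters $a,\sigma,v>0$ are fixed. The constants $C,c>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these parameters and on the moment orders $p,q$. In particular, they do not depend on $h$, $T$, $\varepsilon$, $d$ or the data.

**Kinetic Ornstein–Uhlenbeck process.** For a data law $\pi$ on $\mathbb R^d$ and $\varepsilon\in[0,1]$, the forward process $U_t=(X_t,V_t)$ solves
$$dU_t=AU_t\,dt+\Sigma_\varepsilon\,dB_t,\qquad A=\begin{pmatrix}0&a^2\\-1&-2a\end{pmatrix},\qquad\Sigma_\varepsilon=\begin{pmatrix}\varepsilon&0\\0&\sigma\end{pmatrix},$$
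with $U_0\sim\pi\otimes\mathcal N(0,v^2I_d)$. We put $Q=\Sigma_\varepsilon^2$. For $t>0$, the state $U_t$ has a smooth positive density $p_t$, whatever $\pi$ is. The stationary law is denoted by $\pi_\infty$.

## 3 Sharp Wasserstein Convergence of CLDs

### 3.1 Motivation

The state $U_t$ carries the same information about the data as $X_0+\mathcal N(0,\tau(t)I_d)$, where $\tau(t)\asymp\varepsilon^2t+t^3$ for $t\le1$. Heuristically, the Euler step at forward time $kh$ misplaces a fraction $k^{-2}$ of the mass by a distance $\sqrt{\tau(kh)}$. This suggests
$$\mathcal W_p^p\approx\sum_{k\le1/h}k^{-2}\,\tau(kh)^{p/2}.$$
For $p=2$ and $\varepsilon>0$, every dyadic range of times below $\varepsilon$ contributes the same amount $\varepsilon^2h$. We prove that this sum is the exact worst-case order.

### 3.2 Settings: Backward Discretization

Let $T=Nh$ and $t_k=kh$. We index the scheme by the number of remaining steps:
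$$\bar U_{k-1}=\bar U_k+h\big(-A\bar U_k+Q\nabla\log p_{t_k}(\bar U_k)\big)+\sqrt h\,\Sigma_\varepsilon\xi_k,\qquad\bar U_N\sim p_T. \tag{1}$$
The $\xi_k$ are independent standard Gaussian vectors in $\mathbb R^{2d}$. The output $\bar X$ is the position component of $\bar U_0$. This is the scheme that defines the discretization error in Strasman et al. (2025, Lemma B.2). Their modified score gives the same update.

Define
$$\mathsf r_p(h,\varepsilon)=\begin{cases}h^{1/p}+\varepsilon\sqrt h,&p\ne2,\\ \sqrt h+\varepsilon\sqrt{h\log(1/h)},&p=2.\end{cases}$$
For $p>2$ this is of order $h^{1/p}$.

### 3.3 Assumptions

**A1** For some $\kappa\ge1$, $\ \pi(e^{|x|^2/\kappa^2})\le2$.

This is the only assumption on the data. It follows from H2 of Strasman et al., by their Lemma D.1. It also covers every compactly supported law. We put $\bar d=d+\kappa^2$ and write $C_*$ for any constant of the form $C\bar d^{\,C}$.

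**A2** The grid satisfies $1\le T\le h^{-1/8}$ and $h\le c_0\bar d^{-16}$, where $c_0=c_0(a,\sigma,v)>0$ is sufficiently small.

As $h\to0$, this allows both a fixed horizon and the usual choice $T\asymp\log(1/h)$.

### 3.4 Main Results

**Theorem 3.1.** *Assume A1 and A2. For all $p\in[1,\infty)$ and $\varepsilon\in[0,1]$,*
$$\mathcal W_p\big(\pi,\mathcal L(\bar X)\big)\le C_*\,\mathsf r_p(h,\varepsilon).$$

*Proof.* Lemmas B.4 and B.5 and the gluing lemma give a coupling of $X\sim\pi$ and $\bar X$ such that $X-\bar X=Z_0+Z_1+\dots+Z_{J+1}$, where $2^J\asymp1/h$. For every $q\ge1$, this same coupling satisfies
$$\|Z_0\|_q\le C_*(\varepsilon\sqrt h+h^{3/2}),\qquad\|Z_{J+1}\|_q\le C_*h^{1/q},$$
$$\|Z_j\|_q\le C_*2^{-j/q}\big(\varepsilon(2^jh)^{1/2}+(2^jh)^{3/2}\big),\qquad1\le j\le J.$$

The indices with $2^jh>\varepsilon$ contribute at most $C_*h^{1/p}\sum_{j\le J}(2^jh)^{3/2-1/p}\le C_*h^{1/p}$ in $L_p$. For the other indices,
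$$\|Z_j\|_q\le C_*\varepsilon\sqrt h\,2^{j(1/2-1/q)}.$$
If $p\ne2$, we sum this geometric series with $q=p$. The result is at most $C_*\varepsilon\sqrt h$ for $p<2$ and $C_*h^{1/p}$ for $p>2$.

If $p=2$, we use two other exponents. For two such indices $i\le j$,
$$\mathbb E|Z_i||Z_j|\le\|Z_i\|_3\|Z_j\|_{3/2}\le C_*\varepsilon^2h\,2^{-(j-i)/6}.$$
The sum over $i\le j\le J$ is at most $C_*\varepsilon^2h\log(1/h)$. ∎

For the converse, fix $\theta\in(0,1/4]$. Let $\pi_\theta$ be the law of $\sum_{j\ge1}\theta^jI_j$, where the digits $I_j$ are independent Bernoulli variables with mean $1/3$. Its support $\mathcal C$ lies in $[0,1/3]$, so A1 holds with $\kappa=1$. Let $\Pi$ be a measurable nearest-point projection onto $\mathcal C$, and let $f_j(x)$ be the $j$-th digit of $\Pi x$. Two elementary facts will be used:
$$|x-x'|\ge\tfrac23\theta^j\quad\text{if }x,x'\in\mathcal C\text{ differ in digit }j,\qquad\quad|x-\Pi y|\le2|x-y|\quad\text{if }x\in\mathcal C. \tag{2}$$

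**Theorem 3.2.** *There is $\theta=\theta(a,\sigma,v)$ with the following property. Let $d=1$ and $\pi=\pi_\theta$, and assume A2. For all $p\in[1,\infty)$ and $\varepsilon\in[0,1]$,*
$$2\,\mathcal W_p\big(\pi,\mathcal L(\bar X)\big)\ge\mathcal W_p\big(\pi,\mathcal L(\Pi\bar X)\big)\ge c\,\mathsf r_p(h,\varepsilon).$$

*Proof.* The first inequality follows from (2). Let $\tau$ be the function of Lemma A.1, and define $s_j$ by $\tau(s_j)=\theta^{2j}$. By Proposition C.3, we can fix $\theta$ so that $s_1\le1$ and
$$\mathbb Ef_j(\bar X)-\tfrac13\ge\theta h/s_j\qquad\text{whenever }s_j\ge h/\theta .$$

If $x,x'\in\mathcal C$ first differ in digit $i$, then $|x-x'|^p\ge c\sum_{j\ge i}\theta^{jp}$. Hence $|x-x'|^p\ge c\sum_j\theta^{jp}|f_j(x)-f_j(x')|$. Let $J$ be the last index with $s_J\ge h/\theta$. Taking expectations under any coupling gives
$$\mathcal W_p^p\big(\pi,\mathcal L(\Pi\bar X)\big)\ge c\,h\sum_{j=1}^J\frac{\tau(s_j)^{p/2}}{s_j}.$$

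Lemma A.1 gives $s_1\ge c$, $\ s_j/s_{j+1}\le C$ and $\tau(s_j)\ge c\varepsilon^2s_j$. After decreasing $c_0$, we therefore have $J\ge c\log(1/h)$ and $s_J\le Ch$. The term $j=1$ contributes at least $ch$. The term $j=J$ contributes at least $c\varepsilon^ph^{p/2}$. When $p=2$, each of the $J$ terms contributes at least $c\varepsilon^2h$. ∎

The scheme acts coordinatewise on product data. Taking $\pi_\theta\otimes\delta_0^{\otimes(d-1)}$ shows that the worst-case error under A1 has exact order $\mathsf r_p$ for every fixed $d$ and $\kappa$. Taking $\pi_\theta^{\otimes d}$ multiplies the $\mathcal W_2$ lower bound by $\sqrt d$.

The two theorems give an exact threshold for $\varepsilon$. Position noise leaves the worst-case discretization order unchanged in $\mathcal W_2$ if and only if $\varepsilon=O(1/\sqrt{\log(1/h)})$. In $\mathcal W_1$ the condition is $\varepsilon=O(\sqrt h)$.

### 3.5 Consequences

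For $\varepsilon>0$, no constant depending only on the tails can serve in the $\sqrt h$ bound, even within the class of Strasman et al.

**Corollary 3.3.** *Let $d=1$ and assume A2 with $\kappa=1$. For each $(p,h,T,\varepsilon)$ there is a law $\pi$ that satisfies A1 with $\kappa=1$ and H1–H2 of Strasman et al., and for which $\mathcal W_p(\pi,\mathcal L(\bar X))\ge c\,\mathsf r_p(h,\varepsilon)$.*

*Proof.* Take $\pi=\pi_\theta*\mathcal N(0,\delta)$. Its density is proportional to $e^{-V-H}$, where
$$V(x)=\frac{x^2}{2\delta},\qquad H(x)=-\log\int e^{(2xz-z^2)/(2\delta)}\,\pi_\theta(dz).$$
The function $H$ is concave and Lipschitz, which gives H1–H2. Assumption A1 holds for small $\delta$. As $\delta\to0$, the law $p_T$ converges weakly and the $N$ scores in (1) converge locally uniformly to those of $\pi_\theta$. The output laws therefore converge weakly. Theorem 3.2 and lower semicontinuity of $\mathcal W_p$ conclude the proof. ∎

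**Corollary 3.4.** *Consider scheme (1) for the VP process $dX_t=-X_t\,dt+\sqrt2\,dB_t$. Theorems 3.1 and 3.2 hold for it with the rate $\mathsf r_p(h,1)$.*

*Proof.* The proofs use the model only through the conclusions of Lemma A.1, the equations for $S_t$ and $r_t$, and the stability of $A$. All of these hold with the scalars
$$A=F_t=-1,\quad Q=2,\quad m_t=e^{-t},\quad S_t=1-e^{-2t},\quad r_t=e^t,\quad\tau(t)=e^{2t}-1,\quad\tau^\circ(t)=2t.$$
Here $\tau(t)\asymp t$ on $(0,1]$, as for $\varepsilon=1$. ∎

Thus, for fixed $T$, $d$ and $\kappa$, a worst-case $\mathcal W_1$ discretization error $\delta\to0$ takes order $\delta^{-1}$ equal steps for classical CLD and order $\delta^{-2}$ for VP.

Finally, let $\hat X$ be the output of (1) when it is started from $\pi_\infty$ and run with a learned score. As in H3 of Strasman et al., suppose that at every step the $L_2$ error of that score, under the law of the learned chain, is at most $M$.

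**Corollary 3.5.** *Assume A1, A2 and this score bound, and put $\delta=C_*(1+T)e^{-aT}+CM\sqrt T$.*

*(i) Suppose that $\pi$ is supported in a ball of radius $\rho$, and let $\Pi_\rho$ be the projection onto that ball. Then*
$$\mathcal W_p\big(\pi,\mathcal L(\Pi_\rho\hat X)\big)\le C_*\mathsf r_p(h,\varepsilon)+2\rho\,\delta^{1/p}.$$

*(ii) For the law in Theorem 3.2, the lower bound also holds for $\hat X$, provided $\delta\le ch$ with $c$ small enough.*

*Proof.* Convexity of relative entropy and the formula for Gaussian laws give $\mathrm{KL}(\pi_\infty|p_T)\le C_*(1+T)^2e^{-2aT}$. A score error $e$ shifts the mean of a step by $hQe$. This shift lies in the range of $\Sigma_\varepsilon$ and costs $h|\Sigma_\varepsilon e|^2/2$ in relative entropy. The chain rule and Pinsker's inequality yield $\mathrm{TV}(\mathcal L(\hat X),\mathcal L(\bar X))\le\delta$.

On a set of diameter $2\rho$, we have $\mathcal W_p\le2\rho\,\mathrm{TV}^{1/p}$. Apply this to the projected outputs, and use the triangle inequality with Theorems 3.1 and 3.2. ∎

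## 4 Discussion

For classical CLD, the $\sqrt h$ discretization rate needs neither convexity nor regularity, and it is optimal over sub-Gaussian data. With a fixed amount of position noise, the worst-case rate loses exactly a factor $\sqrt{\log(1/h)}$. The difference comes from the effective noise schedule $\tau$, which is cubic near zero only when $\varepsilon=0$.

These are worst-case statements on uniform grids. They do not exclude a faster rate for a fixed regular target, and they make no claim about graded grids. They also do not contradict the gains from $\varepsilon>0$ that Strasman et al. observe with trained networks, where learning and initialization errors enter. Our polynomial dependence on $d$ is not optimized.

# Supplementary Material

## A Forward process and effective noise level

Given $X_0=x$, the state $U_t$ is Gaussian with mean $m_tx$ and covariance $S_t$, where
$$m_t=e^{tA}e_1=e^{-at}(1+at,\,-t)^\top,\qquad\dot S=AS+SA^\top+Q,\qquad S_0=v^2e_2e_2^\top .$$
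Since $e_2$ and $Ae_2$ span $\mathbb R^2$, we have $S_t\succ0$ for $t>0$. Moreover, $S_t\to S_\infty\succ0$ uniformly in $\varepsilon\in[0,1]$.

Put $\ell_t=e^{-tA^\top}e_2$. The quantity $\ell^\top S\ell$ starts at $v^2$ and has derivative $\ell^\top Q\ell\ge0$. We may therefore define, for all $t\ge0$,
$$H_t=\frac{\ell_t\ell_t^\top}{\ell_t^\top S_t\ell_t},\qquad F_t=A+QH_t,\qquad\dot r_t=-F_t^\top r_t,\quad r_0=e_1,\qquad\tau(t)=r_t^\top S_tr_t .$$
For $\tau>0$ and $y\in\mathbb R^d$, let $\mu_{\tau,y}(dx)\propto e^{-|x-y|^2/(2\tau)}\pi(dx)$ be the Gaussian posterior.

**Lemma A.1.** *The following hold for $t>0$, uniformly in $\varepsilon\in[0,1]$.*

*(i) The law of $r_t^\top U_t$ is $\pi*\mathcal N(0,\tau(t)I_d)$. If $y=r_t^\top u$ and $\bar x$ is the mean of $\mu_{\tau(t),y}$, then*
$$-Au+Q\nabla\log p_t(u)=-F_tu+Qr_t\frac{\bar x-y}{\tau(t)}=-(A+QS_t^{-1})u+QS_t^{-1}m_t\bar x. \tag{3}$$

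*(ii) The matrices $F_t$ and $\dot F_t$ are bounded, and so are $S_t$ and $S_t^{-1}$ for $t\ge1/2$. Moreover,*
$$\dot\tau=r^\top Qr\asymp\frac{\tau}{t\wedge1},\qquad|r_t|^2\le\frac{C\tau}{(t\wedge1)^3},\qquad|\ddot\tau|\le\frac{C\tau}{(t\wedge1)^2}.$$

*(iii) Let $\tau^\circ(t)=\varepsilon^2t+\sigma^2a^4t^3/3$. For $t\le1$ we have $\tau\asymp\tau^\circ$ and*
$$|\tau-\tau^\circ|+t|\dot\tau-\dot\tau^\circ|+t^2|\ddot\tau-\ddot\tau^\circ|\le Ct\,\tau^\circ .$$

*Proof.* *Step 1: identities.* We have $\ell^\top m=0$. Direct differentiation shows that $r^\top m$ and $r^\top S\ell$ are constant, so $r^\top m=1$ and $r^\top S\ell=0$. It then gives $\dot\tau=r^\top Qr$. The vectors $r$ and $\ell$ form an $S$-orthogonal basis, whence
$$S^{-1}=rr^\top/\tau+H,\qquad S^{-1}m=r/\tau .$$
The law of $X_0$ given $U_t=u$ is therefore $\mu_{\tau(t),y}$. Differentiating the Gaussian mixture $p_t$ gives $\nabla\log p_t(u)=-S^{-1}(u-m\bar x)$. This proves (i).

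*Step 2: bounded coefficients.* The matrix $H$ is bounded on $[0,1]$ by continuity, and on $[1,\infty)$ because $H\preceq S^{-1}$. Also $\dot H=-A^\top H-HA-HQH$. Hence $F$ and $\dot F$ are bounded, and $|\dot r|+|\ddot r|\le C|r|$.

*Step 3: small times.* Since $\dot r_0=(0,-a^2)^\top$, we have
$$r_t=(1,-a^2t)^\top+O(t^2),\qquad\dot r_t=(0,-a^2)^\top+O(t).$$
Substitution into $\dot\tau=r^\top Qr$ and $\ddot\tau=2\dot r^\top Qr$ gives the display in (iii). On some fixed interval $(0,t_*]$, it also gives $\tau\asymp\tau^\circ$ and the first two estimates in (ii).

*Step 4: other times.* We claim that $\dot\tau(t)>0$ for all $t>0$. This is clear if $\varepsilon>0$. If $\varepsilon=0$, the second coordinate $r^{(2)}$ is negative for small $t$. At a first positive zero of $r^{(2)}$ we would have $Qr=0$, and so
$$\dot r^{(2)}=-a^2r^{(1)}=-a^2/m^{(1)}<0 .$$
A function that reaches zero from below cannot have a negative derivative there. This proves the claim.

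Next,
$$\frac{\dot\tau}\tau=\frac{|\Sigma_\varepsilon S^{-1}m|^2}{m^\top S^{-1}m}.$$
This ratio extends continuously to $(t,\varepsilon)\in[t_*,\infty]\times[0,1]$, because the direction of $m_t$ tends to that of $(a,-1)$. It is positive at $t=\infty$ as well. For $\varepsilon=0$, this holds because $S_\infty=\frac{\sigma^2}4\mathrm{diag}(a,1/a)$ is diagonal. Compactness gives $\dot\tau\asymp\tau\asymp|r|^2$ on $[t_*,\infty)$, and $\tau\asymp\tau^\circ$ on $[t_*,1]$. Finally, $|\ddot\tau|\le C|r|\sqrt{\dot\tau}$ gives the last estimate in (ii). ∎

We now apply the statistic $r_t$ to the scheme. Put
$$\tau_k=\tau(t_k),\qquad\bar Y_k=r_{t_k}^\top\bar U_k,\qquad\mathcal F_k=\sigma(\bar U_N,\xi_N,\dots,\xi_{k+1}),$$
so that $\bar Y_0=\bar X$. For $k\ge1$, let $\mu_k=\mu_{\tau_k,\bar Y_k}$ and let $\bar x_k$ be its mean. Define
$$G_k(x)=\frac{x-\bar Y_k}{\sqrt{\tau_k}},\qquad D_k(x)=\frac{x-\bar x_k}{\sqrt{\tau_k}},\qquad\Gamma_k=\mu_k(D_kD_k^\top),$$
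$$K_k^2=4\bar d+4\log\mu_k\big(e^{|G_k|^2/4}\big)+|\bar U_k|^2 .$$
The quantity $K_k$ replaces a Lipschitz constant of the score. Jensen's inequality gives
$$\mu_k\big(e^{|G_k|^2/K_k^2}\big)\le e,\qquad\mu_k(|G_k|^2)\le K_k^2,\qquad\mu_k\big(e^{|D_k|^2/(2K_k^2)}\big)\le e^2. \tag{4}$$

Finally, set $n_k=k\wedge h^{-1}$ and $\eta_k=1-\tau_{k-1}/\tau_k$. By Lemma A.1(ii), $\eta_k\asymp1/n_k$, and $1-\eta_k\ge c$ for $k\ge2$.

**Lemma A.2.** *Let $k\ge1$ and $w_k=(\bar Y_{k-1}-\bar Y_k)/\sqrt{\tau_k}$. Given $\mathcal F_k$, the vector $w_k$ is Gaussian with mean $\eta_k\mu_k(G_k)+b_k$ and deterministic covariance $\varsigma_kI_d$, where*
$$|b_k|\le CK_kn_k^{-2}\big(\sqrt{t_k\wedge1}+n_k^{-1}\big),\qquad\varsigma_k=\eta_k-\frac{h^2\ddot\tau(t_k)}{2\tau_k}+O(n_k^{-3}).$$
*Moreover, $\eta_k=h\dot\tau(t_k)/\tau_k+O(n_k^{-2})$, and*
$$|w_k|+|\bar U_{k-1}-\bar U_k|\le C\big(K_k/n_k+|\xi_k|/\sqrt{n_k}\big). \tag{5}$$

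*Proof.* Write $t=t_k$. By (1) and (3),
$$\bar Y_{k-1}=r_{t-h}^\top(I-hF_t)\bar U_k+h\,r_{t-h}^\top Qr_t\,\frac{\mu_k(G_k)}{\sqrt{\tau_k}}+\sqrt h\,r_{t-h}^\top\Sigma_\varepsilon\xi_k .$$
Taylor's formula and the bound $|\dot r|+|\ddot r|\le C|r|$ give
$$\begin{aligned}
(I-hF_t)^\top r_{t-h}&=r_t+O(h^2|r_t|),\\
\tau_k-\tau_{k-1}&=h\dot\tau(t)-\tfrac12h^2\ddot\tau(t)+O(h^3|r_t|^2),\\
h\,r_{t-h}^\top Qr_t&=h\dot\tau(t)-\tfrac12h^2\ddot\tau(t)+O(h^3|r_t|^2),\\
h\,r_{t-h}^\top Qr_{t-h}&=h\dot\tau(t)-h^2\ddot\tau(t)+O(h^3|r_t|^2).
\end{aligned}$$
By Lemma A.1(ii),
$$h^3|r_t|^2\le C\tau_kn_k^{-3},\qquad h^2|r_t|\le C\sqrt{\tau_k(t\wedge1)}\,n_k^{-2},\qquad h^2|\ddot\tau(t)|\le C\tau_kn_k^{-2}.$$
This proves the claims about $w_k$ and $\eta_k$. For the increment of $\bar U$, use the first form of (3) and $|Qr_t|\le C\sqrt{\tau_k/(t\wedge1)}$. ∎

## B Proof of Theorem 3.1

Throughout this appendix, A1 and A2 hold. Let $Y_k=X+W_{\tau_k}$, where $X\sim\pi$ and $W$ is an independent Brownian motion. Then $(Y_N,\dots,Y_0)$ is a Markov chain, which we call the *exact chain*. By Lemma A.1(i), $Y_N$ and $\bar Y_N$ have the same law. For $k\ge2$, put
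$$\lambda_k=\frac{\eta_k}{1-\eta_k},\qquad\beta_k=\frac{b_k}{1-\eta_k},\qquad\Delta_k=\frac{\varsigma_k}{(1-\eta_k)^2}-\lambda_k .$$
Lemma A.2 gives, with $\tau$ and its derivatives evaluated at $t_k$,
$$\lambda_k=\frac{h\dot\tau}\tau+O(n_k^{-2}),\qquad\Delta_k=h^2\Big(\frac{\dot\tau^2}{\tau^2}-\frac{\ddot\tau}{2\tau}\Big)+O(n_k^{-3})=O(n_k^{-2}). \tag{6}$$

### B.1 One step of the scheme

We drop the index $k$ in the next two proofs.

**Lemma B.1.** *For $k\ge2$, $\ K_{k-1}^2\le(1+C/n_k)K_k^2+C|\xi_k|^2$.*

*Proof.* By the definition of the posterior,
$$\mu_{k-1}\big(e^{|G_{k-1}|^2/4}\big)=\frac{\mu\big(\exp(|G|^2/2-(1+\lambda)|G-w|^2/4)\big)}{\mu\big(\exp(|G|^2/2-(1+\lambda)|G-w|^2/2)\big)} .$$
Young's inequality gives $|G|^2\le(1+\lambda)|G-w|^2+|w|^2/\eta$. The numerator is therefore at most $\mu(e^{|G|^2/4})\,e^{|w|^2/(4\eta)}$.

Likewise, $|G-w|^2\le(1+\lambda)|G|^2+|w|^2/\eta$. By Jensen's inequality, the denominator is at least $\exp(-C\eta K^2-C|w|^2/\eta)$. Finally,
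$$|\bar U_{k-1}|^2\le(1+1/n)|\bar U_k|^2+(1+n)|\bar U_{k-1}-\bar U_k|^2 .$$
The claim follows from (5). ∎

Fix a large integer $k_0=k_0(a,\sigma,v)$, and take $c_0\le1/(2k_0)$. Call step $k$ *good* if $k>k_0$ and $K_k\le n_k^{1/8}$. This event belongs to $\mathcal F_k$.

**Lemma B.2.** *If step $k$ is good, the following hold.*

*(i) The conditional law of $\bar Y_{k-1}$ given $\mathcal F_k$ has $\chi^2$ divergence at most $Cn_k^{-3/2}$ from the exact transition started at $\bar Y_k$.*

*(ii) We have $\mathbb E[\mu_{k-1}\mid\mathcal F_k]=L_k\mu_k$, where*
$$L_k-1=\beta_k\cdot D_k+\tfrac12\operatorname{Tr}\big[(\Delta_kI_d-\lambda_k^2\Gamma_k)(D_kD_k^\top-\Gamma_k)\big]+R_k, \tag{7}$$
$$\|R_k\|_{L_2(\mu_k)}\le Cn_k^{-5/2}K_k^7\|D_k\|_{L_4(\mu_k)},\qquad\|L_k-1\|_{L_2(\mu_k)}\le Cn_k^{-2}K_k^7\|D_k\|_{L_4(\mu_k)} .$$

*Proof.* On a good step, $\lambda K^2\le Cn^{-3/4}$, which is small when $k_0$ is large. Hence (4) gives
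$$\mu\big((1+|D|)^qe^{4\lambda|D|^2}\big)\le CK^q. \tag{8}$$

*Step 1: change of variable.* Put
$$\omega=\frac{w-\eta\,\mu(G)}{(1-\eta)\sqrt\lambda},\qquad e_z(\omega)=e^{z\cdot\omega-|z|^2/2}.$$
Expanding the squares in the definition of $\mu_{k-1}$ gives
$$\mu_{k-1}(dx)=\frac{e_{\sqrt\lambda D(x)}(\omega)}{g_*(\omega)}\,\mu(dx),\qquad g_*(\omega)=\int e_{\sqrt\lambda D(x)}(\omega)\,\mu(dx).$$
Let $\mathsf N=\mathcal N(0,I_d)$. For the exact chain, the Brownian bridge formula gives $w\sim\mathcal N(\eta G(x),\eta(1-\eta)I_d)$ with $x\sim\mu$. In that case $\omega$ has density $g_*$ with respect to $\mathsf N$. For the scheme, $\omega\sim\mathcal N(\beta/\sqrt\lambda,(1+\Delta/\lambda)I_d)$. Let $g$ be the density of this law with respect to $\mathsf N$.

*Step 2: the two densities.* Put $\mathsf m=\beta/\sqrt\lambda$ and $\mathsf s=\Delta/\lambda$, so that $|\mathsf m|+\sqrt d\,|\mathsf s|\le CK/n$. Then
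$$\log g(\omega)=\frac{\mathsf s(|\omega|^2-d)+2\mathsf m\cdot\omega}{2(1+\mathsf s)}+O(|\mathsf m|^2+d\,\mathsf s^2).$$
Under $\mathsf N$, this has sub-exponential norm at most $CK/n$, which is small. Hence $\|g-1\|_{L_4(\mathsf N)}\le CK/n$.

Nelson's (1973) hypercontractivity theorem states that the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L_2(\mathsf N)$ to $L_4(\mathsf N)$. This operator maps $e_{\sqrt3z}$ to $e_z$, so
$$\|e_z-1-z\cdot\omega\|_{L_4(\mathsf N)}\le\big(e^{3|z|^2}-1-3|z|^2\big)^{1/2}\le3|z|^2e^{3|z|^2/2}.$$
Since $\mu(D)=0$, Minkowski's inequality and (8) give $\|g_*-1\|_{L_4(\mathsf N)}\le CK^2/n$. Jensen's inequality gives $g_*\ge e^{-\lambda\operatorname{Tr}\Gamma/2}\ge1/2$ everywhere. Therefore
$$\mathsf N\big((g-g_*)^2/g_*\big)\le CK^4/n^2\le Cn^{-3/2},$$
which is (i).

*Step 3: the averaged posterior.* By Step 1, $L(x)=\mathsf N(e_z\,g/g_*)$ with $z=\sqrt\lambda D(x)$. Write
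$$g/g_*=1+(g-g_*)+E,\qquad E=(g-g_*)(1-g_*)/g_* .$$
Step 2 gives $\|E\|_{L_2(\mathsf N)}\le CK^4/n^2$. Two Gaussian integrals yield
$$L(x)=1+\mathsf N(E)+e^{\beta\cdot D(x)+\Delta|D(x)|^2/2}-\int e^{\lambda D(x)\cdot D(x')}\mu(dx')+\mathsf N\big(E\,(e_z-1)\big).$$
The last term is bounded in absolute value by $\|E\|_{L_2(\mathsf N)}\,|z|\,e^{|z|^2/2}$. Expand the first exponential to first order in its exponent, and the second to second order. Since $|\beta|\le CK/n^2$ and $|\Delta|\le C/n^2$, we obtain
$$L=\text{const}+\beta\cdot D+\tfrac12D^\top(\Delta I_d-\lambda^2\Gamma)D+\tilde R,\qquad|\tilde R|\le Cn^{-5/2}K^4|D|(1+|D|)^3e^{\lambda|D|^2}.$$
The condition $\mu(L)=1$ determines the constant and gives (7) with $R=\tilde R-\mu(\tilde R)$. Both norm bounds follow from the Cauchy–Schwarz inequality and (8). ∎

### B.2 Moments of the scheme

Let $\nu$ be the largest $k\le N$ such that step $k$ is not good. Then $\nu\ge k_0$. The event $\{\nu<k\}$ belongs to $\mathcal F_k$ and says that steps $N,\dots,k$ are all good.

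**Lemma B.3.** *Let $k_0\le k\le N$ and $q\ge1$, and let $\psi\ge0$ be measurable. With constants independent of $q$,*
$$\mathbb E\big[\psi(\bar Y_k)\mathbf 1_{\nu\le k}\big]\le(1+Cn_k^{-3/8})\,\|\psi(Y_k)\|_2, \tag{9}$$
$$\big\|\big(K_k+\mu_k(|x|^q)^{1/q}\big)\mathbf 1_{\nu\le k}\big\|_q\le C\sqrt{q\bar d}, \tag{10}$$
$$\mathbb P(\nu=k)\le C\exp\big(-c\,n_k^{1/4}/\bar d\,\big). \tag{11}$$

*Proof.* *Step 1: comparison with the exact chain.* For $i\ge k$, put $\psi_i(y)=\mathbb E[\psi(Y_k)^2\mid Y_i=y]^{1/2}$. For $i>k$, Lemma B.2(i) and the Cauchy–Schwarz inequality give, on $\{\nu<i\}$,
$$\mathbb E[\psi_{i-1}(\bar Y_{i-1})\mid\mathcal F_i]\le(1+Cn_i^{-3/2})\,\psi_i(\bar Y_i).$$
By A2, $\sum_{i>k}n_i^{-3/2}\le2k^{-1/2}+T\sqrt h\le Cn_k^{-3/8}$. Iterating and using $\mathbb E\psi_N(Y_N)\le\|\psi(Y_k)\|_2$ proves (9).

*Step 2: posterior moments.* If $\bar Y_k$ is replaced by $Y_k$, then $\mu_k(e^{|G_k|^2/4})$ has mean $2^{d/2}$, and $\mu_k(|x|^{2q})$ has mean $\pi(|x|^{2q})$. Thus (9) and A1 give (10) for all terms except $|\bar U_k|$. In particular, the bound in (10) holds for $|\mu_k(G_k)|$ and $|\bar x_k|$.

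*Step 3: moments of the state.* Let $k_1=\lfloor1/h\rfloor$. For $i>k_1$ and $t=t_i$, the equation for $S$ gives
$$S_{t-h}^{-1}\big(I-hA-hQS_t^{-1}\big)S_t=S_{t-h}^{-1}\big(S_t-h\dot S_t+hS_tA^\top\big)=e^{hA^\top}+O(h^2).$$
The only eigenvalue of $A$ is $-a$. In a suitable fixed norm, and for small $h$, these matrices therefore have norm at most $e^{-ah/4}$.

By the second form of (3), the vectors $S_{t_i}^{-1}\bar U_i$ follow a linear recursion with these deterministic matrices. Its forcing is bounded by $Ch|\bar x_i|$, and its noise is Gaussian with covariance $O(h)$. We solve the recursion and apply Minkowski's inequality, using $\{\nu\le k\}\subset\{\nu\le i\}$ for $i\ge k$. This gives (10) for $k\ge k_1$.

For $i\le k_1$, use the first form of (3). Products of the matrices $I-hF_{t_i}$ are bounded. The forcing is at most $Ch\,t_i^{-1/2}|\mu_i(G_i)|$, and $\sum_{i\le k_1}h\,t_i^{-1/2}\le2$. The same argument gives (10) for $k<k_1$.

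*Step 4: stopping probability.* For $k>k_0$, the event $\{\nu=k\}$ implies $K_k\mathbf 1_{\nu\le k}>n_k^{1/8}$. Markov's inequality and (10), optimized over $q$, give (11). The case $k=k_0$ follows by enlarging $C$. ∎

Both $CK_k$ and $2\mu_k(|x|^4)^{1/4}/\sqrt{\tau_k}$ bound $\|D_k\|_{L_4(\mu_k)}$. Lemmas B.2 and B.3 therefore give
$$\Big\|\mathbf 1_{\nu<k}\|L_k-1\|_{L_2(\mu_k)}\Big\|_2\le C_*\mathsf e_k,\qquad\mathsf e_k=\frac1{n_k^2\sqrt{1+\tau_k}},\qquad\sum_{i\ge k}\mathsf e_i\le\frac C{n_k}. \tag{12}$$
The last bound uses the exponential growth of $\tau$ on $[1,\infty)$, which follows from Lemma A.1(ii).

### B.3 Construction of the coupling

Given the whole run of the scheme, draw $X^*$ from $\mu_\nu$.

**Lemma B.4.** *For every $q\ge1$, $\ \|\bar X-X^*\|_q\le C_*\sqrt{\tau_1}\le C_*(\varepsilon\sqrt h+h^{3/2})$.*

*Proof.* Lemmas B.1 and A.1(ii) give, for $1\le i\le k$,
$$K_i^2\le Ck^Ce^{Ct_k}\Big(K_k^2+\sum_{l\le k}|\xi_l|^2\Big),\qquad\tau_k\le Ck^Ce^{Ct_k}\tau_1 .$$
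On $\{\nu=k\}$ we have $|\bar X-X^*|\le\sqrt{\tau_k}\,\big(|G_k(X^*)|+\sum_{i\le k}|w_i|\big)$. The vectors $\xi_1,\dots,\xi_k$ are independent of $\mathcal F_k$. By (4) and (5), and then by (10), (11) and the Cauchy–Schwarz inequality,
$$\mathbb E|\bar X-X^*|^q\le C_*\tau_1^{q/2}\sum_{k=k_0}^Nk^Ce^{Ct_k}\,\mathbb E[K_k^q\mathbf 1_{\nu=k}]\le C_*\tau_1^{q/2}\sum_{k=k_0}^Nk^Ce^{Ct_k}e^{-cn_k^{1/4}/\bar d}.$$
The terms with $k\le1/h$ sum to at most $C_*$. By A2, the others sum to at most $h^{-C}\exp(Ch^{-1/8}-ch^{-3/16})\le C$. ∎

Put $l_j=(2^jk_0)\wedge k_1$. Let $J$ be the first index with $l_J=k_1$, and set $l_{J+1}=N$. Thus $l_j\asymp2^j$ for $j\le J$. The laws $\pi_j=\mathbb E[\mu_{l_j\vee\nu}]$ interpolate between $\pi_0=\mathcal L(X^*)$ and $\pi_{J+1}=\pi$.

**Lemma B.5.** *For each $1\le j\le J+1$, there is a coupling of $\pi_j$ and $\pi_{j-1}$ whose difference $Z_j$ satisfies, for all $q\ge1$,*
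$$\mathbb E|Z_j|^q\le C_*\,\tau_{l_j}^{q/2}/l_j\quad(j\le J),\qquad\mathbb E|Z_{J+1}|^q\le C_*h .$$

*Proof.* For $k_0\le l'\le l\le N$, telescoping and Lemma B.2(ii) give
$$\mathbb E[\mu_{l'\vee\nu}\mid\mathcal F_l]-\mu_{l\vee\nu}=\sum_{l'<k\le l}\mathbb E\big[\mathbf 1_{\nu<k}(L_k-1)\mu_k\mid\mathcal F_l\big]. \tag{13}$$
Take $l'=l_{j-1}$ and $l=l_j$. Given $\mathcal F_l$, couple the two measures on the left maximally: keep their common part in place and couple the remainders independently. This coupling does not depend on $q$.

For any $\mathcal F_l$-measurable point $z$, we have $|x-x'|^q\le2^{q-1}(|x-z|^q+|x'-z|^q)$. Together with (13), this gives
$$\mathbb E|Z_j|^q\le2^{q-1}\sum_{l'<k\le l}\mathbb E\Big[\mathbf 1_{\nu<k}\,\mu_k\big(|L_k-1|\,|x-z|^q\big)\Big].$$
By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E|Z_j|^q\le C_*\sum_{l'<k\le l}\mathsf e_k\,\mathbb E\big[\mathbf 1_{\nu<k}\,\mu_k(|x-z|^{2q})\big]^{1/2}.$$

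For $j=J+1$, choose $z=0$ and use (10) and (12).

For $j\le J$, choose $z=\bar Y_l$ and note that $l'\ge l/2$. By Lemma A.2, $\bar Y_k-\bar Y_l$ is the sum of two terms. The first is bounded by $C\sqrt{\tau_l}\sum_{k<i\le l}K_i/i$. The second is a centered Gaussian vector with covariance at most $C\tau_lI_d$. Hence (4) and (10) bound the last square root by $C_*\tau_l^{q/2}$. The claim follows from $\sum_{k>l'}\mathsf e_k\le C/l$. ∎

## C Proof of Theorem 3.2

Here $d=\kappa=1$ and $\pi=\pi_\theta$. The constants of Appendix B therefore do not depend on $\theta$. We first compute the leading bias for two atoms, and then show that each digit behaves like such a pair.

### C.1 Two atoms

Let $I$ be Bernoulli with mean $1/3$, observed with additive noise $\mathcal N(0,1/\gamma)$. Let $u$ be the posterior probability that $I=1$. Define
$$\mathsf a(\gamma)=\mathbb E[u(1-u)(1-2u)],\qquad\mathsf b(\gamma)=\mathbb E[u^2(1-u)^2(1-2u)] .$$

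**Lemma C.1.** *For $\gamma>0$, we have $\mathsf b(\gamma)>0$, $\ \mathsf a'(\gamma)=-3\mathsf b(\gamma)$, and $|\mathsf a(\gamma)|+\mathsf b(\gamma)\le Ce^{-\gamma/8}$.*

*Proof.* Let $\zeta=\frac12\log\frac u{1-u}$ and $\zeta_0=-\frac12\log2$. Given $I=1$ or $I=0$, the law of $\zeta$ is $\mathcal N(\zeta_0\pm\gamma/4,\gamma/4)$. The unconditional law of $\zeta$ therefore has density $e^{-\gamma/8}\cosh\zeta/\cosh\zeta_0$ with respect to $\mathsf N_\gamma=\mathcal N(\zeta_0,\gamma/4)$. Since $u(1-u)=1/(4\cosh^2\zeta)$ and $1-2u=-\tanh\zeta$,
$$\mathsf a(\gamma)=-\frac{e^{-\gamma/8}}{4\cosh\zeta_0}\,\mathsf N_\gamma\Big(\frac{\sinh}{\cosh^2}\Big),\qquad\mathsf b(\gamma)=-\frac{e^{-\gamma/8}}{16\cosh\zeta_0}\,\mathsf N_\gamma\Big(\frac{\sinh}{\cosh^4}\Big).$$
This gives the exponential bound. The function $\sinh/\cosh^4$ is odd and positive on $(0,\infty)$, while $\zeta_0<0$. Hence $\mathsf b>0$.

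For $\varphi=\sinh/\cosh^2$, we have $\varphi''-\varphi=-6\sinh/\cosh^4$ and $\partial_\gamma\mathsf N_\gamma(\varphi)=\mathsf N_\gamma(\varphi'')/8$. These identities give $\mathsf a'=-3\mathsf b$. ∎

### C.2 The bias of each digit

For $\mu=\mu_{\tau,y}$, put $D=(x-\mu(x))/\sqrt\tau$ and
$$\psi^{(1)}_\tau(y)=\operatorname{Cov}_\mu(f_j,D^2),\qquad\psi^{(2)}_\tau(y)=\mu(D^2)\operatorname{Cov}_\mu(f_j,D^2).$$
Let $Y=X+\sqrt\tau\,\xi$, with $X\sim\pi_\theta$ and $\xi$ an independent standard Gaussian variable. We have $0\le f_j\le1$ and $\mu_{\tau,Y}(D^2)\le\mathbb E[\xi^2\mid Y]$. Consequently,
$$\|\psi^{(1)}_\tau(Y)\|_2+\|\psi^{(2)}_\tau(Y)\|_2\le C. \tag{14}$$

**Lemma C.2.** *Along any sequence of triples $(\theta,j,\tau)$ with $\theta\to0$ and $\theta^{2j}/\tau\to\gamma\in(0,\infty)$,*
$$\mathbb E\psi^{(1)}_\tau(Y)\to\gamma\,\mathsf a(\gamma),\qquad\mathbb E\psi^{(2)}_\tau(Y)\to\gamma^2\,\mathsf b(\gamma).$$

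*Proof.* Divide all lengths by $\theta^j$. This leaves $D$ and the digits unchanged, and now $\tau\to1/\gamma$. Write $X=X_<+I_j+X_>$, where $X_<$ collects the earlier digits and $0\le X_>\le2\theta$.

Let $X'$ be drawn from the posterior given $Y$. The pair $(X',Y)$ has the same law as $(X,Y)$, so every moment of $X'-X$ stays bounded. By (2), the event $X'_<\ne X_<$ forces $|X'-X|\ge2/(3\theta)$. Its posterior probability therefore tends to zero in $L_1$. So does its contribution to each posterior moment of $(I_j',\,X'-X_<)$.

On the complementary event, the posterior law of $(I_j',X'_>)$ is its prior law weighted by
$$\exp\Big(-\frac{(I_j'+X'_>-I_j-X_>-\sqrt\tau\,\xi)^2}{2\tau}\Big).$$
Since $X_>$ and $X'_>$ tend to zero uniformly, this converges to the two-atom posterior.

The functions $\psi^{(i)}_\tau$ are polynomials in these posterior moments and $1/\tau$. They therefore converge in law to their two-atom values, which are $\gamma u(1-u)(1-2u)$ and $\gamma^2u^2(1-u)^2(1-2u)$. The bound (14) gives convergence of the expectations. ∎

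**Proposition C.3.** *For all sufficiently small $\theta$, the following holds for every $\varepsilon\in[0,1]$ and every grid satisfying A2. If $j\ge1$, $\ \tau(s)=\theta^{2j}$ and $s\ge h/\theta$, then*
$$\mathbb Ef_j(\bar X)-\tfrac13\ge\theta\,h/s .$$

*Proof.* Suppose not. Then the inequality fails along a sequence of parameters $(\theta,j,\varepsilon,h,T)$ with $\theta\to0$. Along this sequence, $h/s\to0$. Also $s\to0$, because $\tau(s)\le\theta^2$.

Pass to a subsequence on which $\varepsilon^2s/\tau^\circ(s)\to\alpha\in[0,1]$. By Lemma A.1(iii),
$$\frac{\tau(sz)}{\tau(s)}\to\phi(z)=\alpha z+(1-\alpha)z^3, \tag{15}$$
together with the first two derivatives in $z$, uniformly on compact subsets of $(0,\infty)$. Write $f=f_j$. We show that $(s/h)(\mathbb Ef(\bar X)-1/3)$ has a positive limit, which is a contradiction.

*Step 1: decomposition.* By (13) with $l'=k_0$ and $l=N$,
$$\mathbb Ef(\bar X)-\tfrac13=\mathbb E[f(\bar X)-f(X^*)]+\sum_{k>k_0}E_k,\qquad E_k=\mathbb E\big[\mathbf 1_{\nu<k}\,\mu_k\big(f\,(L_k-1)\big)\big].$$
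By (2),
$$|f(x)-f(y)|\le\big(3|x-y|/\theta^j\big)^4\qquad\text{for }x\in\mathcal C,\ y\in\mathbb R. \tag{16}$$
Lemma A.1(iii) gives $\tau(t)/\tau(s)\le Ct/s$ for $t\le s$. Hence Lemma B.4 and (16) show that the first term of the decomposition is $O(h^2/s^2)=o(h/s)$.

*Step 2: times far from $s$.* Fix $\Lambda>1$. Eventually $\Lambda s\le1$, and then (12) gives
$$\sum_{t_k>\Lambda s}|E_k|\le\frac{Ch}{\Lambda s}.$$
For $t_k<s/\Lambda$, we may replace $f$ by $f-f(\bar Y_k)$ in $E_k$, because $\mu_k(L_k-1)=0$. By (16) and (4), this function has $L_2(\mu_k)$ norm at most $CK_k^4(t_k/s)^2$. Thus (10) and (12) give $|E_k|\le Ck^{-2}(t_k/s)^2=Ch^2/s^2$. These terms also sum to at most $Ch/(\Lambda s)$.

*Step 3: times comparable to $s$.* Let $s/\Lambda\le t_k\le\Lambda s$. Then $n_k=k\to\infty$ and $t_k\to0$, uniformly in this range. Lemma B.2(ii), the bound on $b_k$ in Lemma A.2, and (10) give
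$$E_k=\tfrac12\,\mathbb E\Big[\mathbf 1_{\nu<k}\big(\Delta_k\psi^{(1)}_{\tau_k}-\lambda_k^2\psi^{(2)}_{\tau_k}\big)(\bar Y_k)\Big]+o(k^{-2}).$$

By (9), the measure $\mathbb P(\bar Y_k\in\cdot\,,\ \nu<k)$ has a density $\varrho_k$ with respect to $\mathcal L(Y_k)$, and $\|\varrho_k(Y_k)\|_2\le1+o(1)$. By (11) and A2, its mass is $1-o(1)$. Hence $\|\varrho_k(Y_k)-1\|_2\to0$. In view of (14) and (6), we may replace $\bar Y_k$ by $Y_k$ and remove the indicator, at a cost $o(k^{-2})$.

Lemma C.2 holds along every sequence, so its convergence is uniform over our range of $k$. Put $\gamma(z)=1/\phi(z)$, with dots now denoting derivatives in $z$. By (6) and (15), the sum of the $E_k$ is a Riemann sum with mesh $h/s$, and
$$\frac sh\sum_{s/\Lambda\le t_k\le\Lambda s}E_k\ \longrightarrow\ \frac12\int_{1/\Lambda}^\Lambda\Big[\Big(\frac{\dot\phi^2}{\phi^2}-\frac{\ddot\phi}{2\phi}\Big)\gamma\,\mathsf a(\gamma)-\frac{\dot\phi^2}{\phi^2}\,\gamma^2\,\mathsf b(\gamma)\Big]dz .$$
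Since $\dot\gamma=-\dot\phi/\phi^2$ and $\ddot\gamma=2\dot\phi^2/\phi^3-\ddot\phi/\phi^2$, the right side equals
$$\int_{1/\Lambda}^\Lambda\Big[\tfrac14\ddot\gamma\,\mathsf a(\gamma)-\tfrac12\dot\gamma^2\,\mathsf b(\gamma)\Big]dz .$$

*Step 4: the sign.* Let $\Lambda\to\infty$ and integrate the first term by parts. The boundary term $\dot\gamma\,\mathsf a(\gamma)$ vanishes at infinity because $\dot\gamma\to0$. It vanishes at zero by the exponential bound of Lemma C.1. Using $\mathsf a'=-3\mathsf b$ and Steps 1 and 2, we obtain
$$\lim\frac sh\Big(\mathbb Ef(\bar X)-\frac13\Big)=\Big(\frac34-\frac12\Big)\int_0^\infty\dot\gamma(z)^2\,\mathsf b(\gamma(z))\,dz>0 .$$
This is the required contradiction. ∎
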